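# Batch Size Lower Bounds for Stochastic Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Stein discrepancies (SSDs) assess an approximate posterior sample while reading only $m$ of the $L$ datapoints at each sample point. With the Langevin operator, even $m=1$ can determine convergence. However, that operator is unavailable on discrete spaces and barely registers the weights of separated modes. We show that no choice of operator removes these limitations while keeping batches small. On a finite space, we find the exact least batch size of a convergence-determining SSD under a linear independence condition. It is $\lceil L/2\rceil$ when every datapoint distinguishes every pair of states. For multimodal posteriors, the best sensitivity of a normalized kernel SSD to mode weights is $e^{-\Theta(L-m)}$, up to polynomial factors, when $m\ge L/2$, and the upper bound holds for all $m$. Polynomial sensitivity therefore permits omitting only $O(\log L)$ datapoints. For arbitrary Stein sets and Gaussian observations, we prove exponential insensitivity at every sampling rate below $1/2$ and show that it fails at rate $1/2$.

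## 1 Introduction

A Stein discrepancy (SD) compares a sample with a target $P$ through test functions known to have mean zero under $P$ [1, 2]. For a posterior with $L$ likelihood terms, each evaluation of a test function ordinarily costs a pass through the data. Gorham, Raj, and Mackey [3] replaced that pass with an independent minibatch at each sample point. Under growth and dissipativity conditions, their Langevin SSDs detect convergence and non-convergence almost surely at every batch size. Several of their theorems hold for any operator that splits into cheap pieces, and they name discrete operators as a further application.

There are two reasons to want other operators. Discrete targets need difference or jump operators [4, 5, 6]. In addition, the Langevin operator is nearly blind to the weights of well-separated modes [7, 8], a defect that Markov transitions between modes can repair [9]. The standard jump operators involve ratios $p(x')/p(x)$, which are products over the data rather than sums. This leaves open whether a different construction could combine their power with the cost of a minibatch.

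We prove three lower bounds that rule this out, each paired with a construction.

1. **Finite spaces.** An explicit graph determines exactly which distributions an SSD of batch size $m$ can distinguish from the target (Theorem 2).
2. **Kernel Stein sets.** Each omitted datapoint reduces the attainable sensitivity to mode weights by a constant factor (Theorem 3 and Proposition 4). Reading 99% of the data at every sample point still leaves exponentially small sensitivity.
3. **Arbitrary Stein sets.** Exponential insensitivity holds dataset by dataset, and for Gaussian observations the threshold sampling rate is exactly $1/2$ (Theorem 5 and Proposition 6).

These bounds do not come from unread data, since a large sample touches every datapoint many times. They come from requiring a mean-zero function to be an average of minibatch functions.

Section 2 defines the operators, and Section 3 defines sensitivity and reviews earlier work. Section 4 states the results, Section 5 applies them, and Section 6 discusses their scope. Proofs are in the appendices.

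**Notation.** Let $[L]=\{1,\dots,L\}$, $Q(h)=\int h\,dQ$, and $u_\pm=\max(\pm u,0)$. The indicator of $A$ is $1_A$, and $\Rightarrow$ denotes weak convergence. All sets, functions, and suprema are assumed measurable.

## 2 Minibatch Stein Operators

Fix a prior probability measure $\pi_0$ on $\mathcal X$ and positive factors $f_l(y_l,x)$. A dataset $y\in\mathcal Y_1\times\dots\times\mathcal Y_L$ defines the target
$$P_y(dx)\propto f_{[L]}(x)\,\pi_0(dx),\qquad f_S(x)\triangleq\prod_{l\in S}f_l(y_l,x).$$
A *batch* is a random set $\sigma\subseteq[L]$ whose law does not depend on $y$.

A *minibatch Stein operator* consists of an index set $\mathcal G$ and real functions $(\mathcal T_\sigma g)(x;y_\sigma)$, for $g\in\mathcal G$, that depend on the data only through $y_\sigma=(y_l)_{l\in\sigma}$. We require the Stein identity
$$P_y\big(h_g(\cdot\,;y)\big)=0\ \text{ for all } g \text{ and } y,\qquad h_g(x;y)\triangleq\mathbb E_\sigma(\mathcal T_\sigma g)(x;y_\sigma).\tag{1}$$
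For $Q_n=\frac1n\sum_i\delta_{x_i}$ and independent batches $\sigma_i$, the SSD and its underlying SD are
$$\mathcal{SS}(Q_n)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n(\mathcal T_{\sigma_i}g)(x_i;y_{\sigma_i})\Big|,\qquad \mathcal S(Q)=\sup_{g\in\mathcal G}|Q(h_g(\cdot\,;y))|.$$

This includes the data-subsampled SSDs of [3], with their factor $L/m$ absorbed into $\mathcal T_\sigma$. It also allows an operator to combine the factors in its batch nonlinearly and to evaluate them anywhere in $\mathcal X$.

The operator is of *kernel type* if $\mathcal G$ is the unit ball of a separable Hilbert space $\mathcal H$ and $\mathcal T_\sigma g=\langle g,\xi_\sigma\rangle$ for a feature map $\xi_\sigma(x;y_\sigma)\in\mathcal H$. Then $\mathcal{SS}(Q_n)$ is the norm of an average of features. The stochastic kernel Stein discrepancy of [3] with the Euclidean norm has this form.

A batch law has *rate* $(\rho,\eta)$, with $\rho\in(0,1]$, if some collection $\mathcal E$ of exceptional batches satisfies
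$$\mathbb P(\sigma\in\mathcal E)\le\eta,\qquad \mathbb P(S\subseteq\sigma,\ \sigma\notin\mathcal E)\le\rho^{|S|}\quad\text{for all }S\subseteq[L].\tag{2}$$
Uniform batches of size $m$ have rate $(m/L,0)$. Including each index independently with probability $\rho$ gives rate $(\rho,0)$. Every permutation-invariant law has rate $(\rho,\mathbb P(|\sigma|>\rho L))$.

## 3 Measuring Sensitivity to Mode Weights

Define the *flux* of an operator across $A\subseteq\mathcal X$ by
$$F_y(A)\triangleq\sup_{g\in\mathcal G}\big|P_y\big(h_g(\cdot\,;y)1_A\big)\big|.$$
Write $P=P_y$ and suppose $0<P(A)<1$. The mixture $Q^\alpha=\alpha P(\cdot\mid A)+(1-\alpha)P(\cdot\mid A^c)$ differs from $P$ only in the weight it gives to $A$. By (1),
$$\mathcal S(Q^\alpha)=\frac{|\alpha-P(A)|}{P(A)P(A^c)}\,F_y(A).\tag{3}$$
Our first result, proved in App. A, shows that the flux also governs the SSD of a finite sample.

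**Proposition 1 (Flux controls the detection of a missing mode).** *Let $P_n$ and $Q_n$ be the empirical measures of $n$ i.i.d. draws from $P$ and from $P(\cdot\mid A)$. Then*
$$\frac{F_y(A)}{P(A)}\le\mathbb E\,\mathcal{SS}(Q_n)\le\frac{F_y(A)+4\,\mathbb E\,\mathcal{SS}(P_n)}{P(A)}.$$
*For a kernel-type operator with $v^2=\mathbb E_{x\sim P,\sigma}\|\xi_\sigma\|^2<\infty$,*
$$\mathbb E\,\mathcal{SS}(P_n)^2=\frac{v^2}{n},\qquad \mathbb E\,\mathcal{SS}(Q_n)^2\le\frac{F_y(A)^2}{P(A)^2}+\frac{v^2}{nP(A)}.$$

If $P(A)=1/2$, a sampler that never leaves $A$ thus has a mean squared kernel SSD within a constant factor of an exact sampler's, or smaller, until $n$ reaches $v^2/F_y(A)^2$.

**Related work.** The insensitivity results in [7, 8, 9] concern score-based operators, whereas ours range over all operators satisfying (1).

The closest lower bounds we know concern subsampled MCMC. Zhang, Cooper, and De Sa [10] bound the expected batch size of exact stateless Metropolis–Hastings methods, with a bound linear in the retained fraction of the spectral gap. Johndrow, Pillai, and Smith [11] prove nearly linear cost bounds for generalized linear models and allow control variates. Both results are polynomial and concern Markov kernels. Ours are exact or exponential and allow signed operators, but they exclude precomputed control variates and data-dependent batch selection.

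Several ideas are borrowed. Complex-analytic bounds on estimation under erasures, and a transition at erasure probability $1/2$, are known in lossy population recovery [12, 13]. The sign estimator in Proposition 6 comes from that literature. App. C uses the standard Efron–Stein decomposition and noise operator [14]. The split into halves in Theorem 2 parallels the half-degree nondeterministic representation of parity [15], and Proposition 4 factors an acceptance probability in the manner of delayed acceptance [16].

## 4 Batch Size Lower Bounds

### 4.1 Detecting non-convergence on finite spaces

Let $\mathcal X$ be finite and $\pi_0$ positive. Let $D(x,x')$ count the indices $l$ for which the functions $f_l(\cdot,x)$ and $f_l(\cdot,x')$ are not proportional. Let $\mathsf G_m$ be the graph on $\mathcal X$ that joins distinct states when $D(x,x')\le2m$.

**Theorem 2 (Exact batch size on finite spaces).** *Suppose that, for each $l$, every pairwise non-proportional subfamily of $\{f_l(\cdot,x):x\in\mathcal X\}$ is linearly independent. Fix $m\in[L]$.*

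*(a) If $|\sigma|\le m$ surely, then every minibatch Stein operator has $F_y(A)=0$ for every dataset $y$ and every connected component $A$ of $\mathsf G_m$.*

*(b) For uniform batches of size $m$, there is an operator with finite $\mathcal G$ such that, for every $y$, $\mathcal S(Q)=0$ if and only if $Q/P_y$ is constant on each component.*

*If $\mathsf G_m$ is connected, the SSD in (b) determines convergence: for each fixed sequence of samples, almost surely, $\mathcal{SS}(Q_n)\to0$ if and only if $Q_n\Rightarrow P_y$. If $\mathsf G_m$ is disconnected and $A$ is a component, then every operator with $\sup_g|\mathcal T_\sigma g|$ finite has $\mathcal{SS}(Q_n)\to0$ almost surely whenever $Q_n\Rightarrow Q^\alpha$, for any $\alpha\in[0,1]$.*

The proof, in App. B, encodes states as words of length $L$. A batch can alter $m$ letters, so terms from states at distance greater than $2m$ cannot cancel in (1).

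### 4.2 Detecting mode weights with kernel SSDs

Now let $f_l=f$ and let $y_1,\dots,y_L$ be i.i.d. from a law $\mu$, which need not belong to the model. Fix $x_*\in A\subseteq\mathcal X$ and put $\varphi_x=f(\cdot,x)/f(\cdot,x_*)$. We assume the following.

- **(A.1)** $\mathcal X$ is a compact metric space, and each ball of radius $r\le1$ has prior mass at least $c_0r^d$, for some $c_0>0$ and $d\ge0$.
- **(A.2)** For every data value $y_1$, the function $\log f(y_1,\cdot)$ is $\Lambda$-Lipschitz.
- **(A.3)** The point $x_*$ is interior to $A$ and is a global maximizer of $\ell(x)=\mu(\log\varphi_x)$. There are other global maximizers. Each such $x$ lies outside the closure of $A$, and its ratio $\varphi_x$ is not $\mu$-almost surely constant.

The last condition excludes modes with identical likelihoods, such as label-switched copies, between which one can jump without reading any data. Finite spaces satisfy (A.1) with $d=0$. Set
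$$\Delta=\Lambda\operatorname{diam}\mathcal X,\qquad M=e^\Lambda L^d/c_0.$$

**Theorem 3 (Each omitted datapoint costs a constant factor).** *Under (A.1)–(A.3), there are $c,C>0$ depending only on the model, $\mu$, and $A$ with the following property. For every $L$, every batch law of rate $(\rho,\eta)$, and every kernel-type operator,*
$$\mathbb E_yF_y(A)\le CL^d\,V\big(e^{-c(1-\rho)L}+\eta^c\big),\qquad V^2\triangleq\int\mathbb E_{y,\sigma}\|\xi_\sigma(x;y_\sigma)\|^2\,\pi_0(dx).$$
*In particular, uniform batches of size $m$ give $\mathbb E_yF_y(A)\le CL^dVe^{-c(L-m)}$.*

Some normalization is necessary because operators can be rescaled, and here it is only an average second moment. The proof is in App. C. A single scalar feature, constructed in App. D, attains the same order in the exponent.

**Proposition 4 (A matching jump operator).** *Assume (A.1) and (A.2), and use uniform batches of size $m\ge L/2$. For each $A$ there is a kernel-type operator with $\mathcal H=\mathbb R$ and $|\xi_\sigma|\le1$ such that, for every $y$,*
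$$F_y(A)\ge M^{-1}e^{-2\Delta(L-m)}P_y(A)P_y(A^c).$$

Theorem 3 also constrains samplers. Suppose a Markov kernel $K_y=\mathbb E_\sigma K_\sigma(\cdot,\cdot\,;y_\sigma)$ preserves $P_y$ for every $y$. Then $\xi_\sigma=K_\sigma1_A-1_A$ is a feature with $V\le1$, and its flux is $\int_AK_y(x,A^c)P_y(dx)$. With uniform batches of size $m$, the stationary probability of a transition out of $A$ is therefore at most $CL^de^{-c(L-m)}$ on average over the data. This holds for arbitrary proposals and does not require reversibility.

### 4.3 Detecting mode weights with arbitrary Stein sets

We return to the general setting of Section 2 and fix one dataset $y$. Choose any other dataset $y'$ and constants $w_l>0$. Let $y^Z$ be $y$ with the entries in $Z\subseteq[L]$ replaced by those of $y'$, and define
$$r_l(x)=w_l\frac{f_l(y_l',x)}{f_l(y_l,x)},\qquad \bar r=\frac1L\sum_lr_l,\qquad \omega_\pm=\frac1{2\pi}\int_0^{2\pi}\big(\rho+(1-\rho)\cos\theta\big)_\pm\,d\theta.$$
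Note that $\omega_->0$ exactly when $\rho<1/2$.

**Theorem 5 (Insensitivity for every Stein set).** *Partition $\mathcal X$ into $A$, $B$, and $W$. Suppose that, for constants $0\le b<a\le R$, we have $r_l\le R$ on $\mathcal X$ for all $l$, $\bar r\ge a$ on $A$, and $\bar r\le b$ on $B$. Let the batch law have rate $(\rho,\eta)$, and assume*
$$\kappa\triangleq a\omega_--b\omega_+>0.$$
*If $|(\mathcal T_\sigma g)(x;y^Z_\sigma)|\le V$ for all $g,\sigma,x,Z$, then*
$$F_y(A)\le3V\max\Big\{e^{-\kappa^2L/(20R^2)},\ \big(P_y(W)+\eta\big)^{\kappa/(2R)}\Big\}.$$

Here $W$ is the low-probability region between the modes. We prove the theorem in App. E. Section 5.2 shows that, for Gaussian observations, it applies at every $\rho<1/2$. The next result, proved in App. F, shows that it cannot extend to $\rho=1/2$.

**Proposition 6 (Rate one half suffices).** *Include each index in $\sigma$ independently with probability $1/2$. For every model and every $A$, there is an operator with $|\mathcal T_\sigma g|\le1$ such that, for every $y$,*
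$$F_y(A)=P_y(A)P_y(A^c),\qquad \mathbb E\,\mathcal{SS}(P_n)\le3\sqrt{(L+2)/n}.$$

This Stein set has one element for each possible dataset, so it is not a practical diagnostic. It does show that the Hilbert structure in Theorem 3 is necessary.

## 5 Examples

### 5.1 Discrete posteriors and Ising models

Suppose $\mathcal X$ is finite with at least two states, and $y_l\sim\mathcal N(\vartheta_l(x),1)$ with each $\vartheta_l$ injective. Gaussian densities with distinct means are linearly independent, and $D(x,x')=L$ for $x\ne x'$. By Theorem 2, the least batch size of a convergence-determining SSD is $\lceil L/2\rceil$. Below that size every component is a single state, so **every Stein function $h_g$ is identically zero**.

Next consider an Ising model on a connected graph, with a factor $\exp(y_ex_ux_v)$ for each edge $e=uv$ and couplings $y_e\in\mathbb R$. The functions $e^{y_e}$ and $e^{-y_e}$ are independent, and $D(x,x')$ is the size of the cut around the spins on which $x$ and $x'$ differ. Let $\lambda(u,v)$ be the least size of a cut separating $u$ from $v$. The least batch size is
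$$\Big\lceil\tfrac12\max_{u\ne v}\lambda(u,v)\Big\rceil.$$

Indeed, if $\lambda(u,v)>2m$, then $x_ux_v$ is constant on each component of $\mathsf G_m$. Conversely, Gomory and Hu [17] show that there is a tree on the spins in which deleting any edge $uv$ defines a cut of the original graph of size $\lambda(u,v)$. Root this tree. If $2m\ge\max\lambda$, flipping a spin together with its descendants is a step in $\mathsf G_m$. Doing so for a spin and then for each of its children flips that spin alone, so $\mathsf G_m$ is connected.

These results do not contradict [3], since a discrete operator can still be split over coordinates. They show that it cannot be split into small batches of factors.

### 5.2 Gaussian observations

Let $y_l\sim\mathcal N(\vartheta(x),I)$ with $\vartheta$ bounded. Suppose a vector $u$ satisfies $\langle u,\vartheta\rangle\ge s'$ on $A$ and $\langle u,\vartheta\rangle\le s<s'$ on $B$. Take $y_l'=y_l+\lambda u$, and choose $w_l$ so that $r_l=e^{\lambda\langle u,\vartheta\rangle}$. Then $b/a=e^{-\lambda(s'-s)}$.

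For each $\rho<1/2$, a sufficiently large fixed $\lambda$ makes $\kappa>0$. Theorem 5 then gives
$$F_y(A)\le3V\max\{e^{-cL},(P_y(W)+\eta)^c\}$$
with $c>0$ independent of $L$ and $y$. By Proposition 6, the threshold $1/2$ is exact.

### 5.3 A double well

Take the uniform prior on $[-2,2]$, uniform data $y_l\in\{-1,1\}$, and
$$f(y_l,x)=\exp\big(y_lx-\tfrac12(x^2-1)^2\big),\qquad A=[\tfrac12,2].$$
Assumptions (A.1)–(A.3) hold with $d=1$ and $x_*=1$. For even $L$, call $y$ *balanced* if $\sum_ly_l=0$. This event has probability at least $(2L)^{-1/2}$. On it, the posterior is symmetric and $P_y(A)\to1/2$. Theorem 3 and Proposition 4 give the following.

**Corollary 7 (Optimal sensitivity of kernel SSDs).** *Let $F^*(L,m)$ be the supremum of $\mathbb E[F_y(A)\mid y\text{ balanced}]$ over kernel-type operators with $V\le1$ and uniform batches of size $m$. There are $c,C>0$ such that, for even $L$ and $L/2\le m\le L$,*
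$$cL^{-1}e^{-C(L-m)}\le F^*(L,m)\le CL^{3/2}e^{-c(L-m)}.$$
*The upper bound holds for all $m$. Hence $F^*(L,m)\ge L^{-O(1)}$ if and only if $L-m=O(\log L)$.*

For comparison, read all of the data with probability $m/L$ and none of it otherwise. Use the full-batch feature of Proposition 4 in the first case and zero in the second. This scheme has the same expected cost and the same inclusion probability for each datapoint as uniform batches of size $m$. Yet its flux on balanced data is at least $cm/L^2$. Subsampling the sample points is thus exponentially better than subsampling the data for this task, and the $\eta$ term in Theorem 3 cannot be dropped.

## 6 Discussion and Future Work

The small-batch guarantees of [3] rest on the additivity of the score. In the models above, no choice of operator extends them to discrete targets or gives them useful sensitivity to mode weights. Corollary 7 suggests using minibatch Langevin features to check local shape and occasional full-data features to check mode weights.

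Our bounds require the exact identity (1), and they do not cover operators built from precomputed full-data summaries. The independence condition in Theorem 2 cannot simply be dropped. Binary i.i.d. data yield only $L+1$ posteriors, so with more than $L+1$ states some nonzero function has mean zero under all of them. Theorems 3 and 5 do not use that condition.

Two quantitative questions remain. The exponential constants in Corollary 7 do not match. Also, Proposition 6 uses batches of random size, and we have not determined the best sensitivity of arbitrary Stein sets at fixed sizes between $L/2$ and $L$.

## Broader Impact

A small SSD may be mistaken for evidence that a sampler has weighted posterior modes correctly. These results identify settings in which that conclusion is unsupported for every choice of operator.

## A Proof of Proposition 1: Flux controls the detection of a missing mode

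Let $Q=P(\cdot\mid A)$, so that $\mathcal S(Q)=F_y(A)/P(A)$. The lower bound is Jensen's inequality.

For i.i.d. $x_i\sim\nu$ and independent uniform signs $\epsilon_i$, put
$$R_n(\nu)=\mathbb E\sup_g\Big|\sum_{i=1}^n\epsilon_i(\mathcal T_{\sigma_i}g)(x_i;y_{\sigma_i})\Big|.$$
The summands are centered under $P$. The symmetrization and desymmetrization inequalities [18, Sec. 2.3] therefore give
$$\mathbb E\,\mathcal{SS}(Q_n)\le\mathcal S(Q)+2R_n(Q)/n,\qquad R_n(P)/n\le2\,\mathbb E\,\mathcal{SS}(P_n).$$

Averaging over all subsets of $j$ summands shows that $R_j(Q)\ge(j/n)R_n(Q)$ for $j\le n$. In $R_n(P)$, average out the signs of the points outside $A$. With $N$ the number of points in $A$, Jensen's inequality gives
$$R_n(P)\ge\mathbb E R_N(Q)\ge P(A)R_n(Q).$$
Combining these inequalities proves the upper bound.

For a kernel-type operator and an i.i.d. sample from $\nu$, expanding the square gives
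$$\mathbb E\,\mathcal{SS}^2=(1-1/n)\,\mathcal S(\nu)^2+n^{-1}\mathbb E_{x\sim\nu,\sigma}\|\xi_\sigma\|^2.$$
The remaining claims follow from $\mathcal S(P)=0$ and $Q\le P/P(A)$. ∎

## B Proof of Theorem 2: Exact batch size on finite spaces

**Vanishing flux.** Fix $g$ and a dataset. For each $l$, choose one representative of each proportionality class of $\{f_l(\cdot,x)\}$. These finitely many functions are linearly independent, so they remain independent on some finite set $\mathcal Y_l'$ containing the given datapoint. Extend them to a basis of $\mathbb R^{\mathcal Y_l'}$.

Products of one basis function from each coordinate form a basis of the functions on $\prod_l\mathcal Y_l'$. Regard these products as words of length $L$. Let $c(x)$ be the word whose $l$-th letter represents $f_l(\cdot,x)$. The Hamming distance between $c(x)$ and $c(x')$ is $D(x,x')$.

As a function of $y$, the product $f_{[L]}(x)(\mathcal T_\sigma g)(x;y_\sigma)$ equals $\prod_{l\notin\sigma}f_l(y_l,x)$ times a function of $y_\sigma$. Its expansion uses only words that agree with $c(x)$ outside $\sigma$. Hence
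$$H_x(y)\triangleq\pi_0(x)f_{[L]}(x)h_g(x;y)$$
lies in the span of the words within distance $m$ of $c(x)$.

If $x\in A$ and $x'\notin A$, then $D(x,x')>2m$, so the expansions of $H_x$ and $H_{x'}$ share no word. Identity (1) says that $\sum_xH_x=0$. Therefore $\sum_{x\in A}H_x=0$, which proves (a).

**Constructing the operator.** Let $\mathcal G$ be the set of edges of $\mathsf G_m$, each given an orientation, together with one index for the zero function. For $g=(x,x')$, split the indices counted by $D(x,x')$ into sets $J,J'$ of size at most $m$. Let $U$ be the set of remaining indices. The ratio $c_g=f_U(x')/f_U(x)$ does not depend on the data.

Define $\mathcal T_\sigma g$ to vanish off $\{x,x'\}$, with
$$(\mathcal T_\sigma g)(x)=\frac{1\{J\subseteq\sigma\}}{\mathbb P(J\subseteq\sigma)}\,\frac{c_gf_J(x')}{\pi_0(x)f_J(x)},\qquad(\mathcal T_\sigma g)(x')=-\frac{1\{J'\subseteq\sigma\}}{\mathbb P(J'\subseteq\sigma)}\,\frac{f_{J'}(x)}{\pi_0(x')f_{J'}(x')}.$$
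Then $H_x=-H_{x'}=f_J(x')f_{J'}(x)f_U(x')>0$. So (1) holds, and $Q(h_g)$ is a positive multiple of $Q(x)/P_y(x)-Q(x')/P_y(x')$. This proves (b).

**Passing to samples.** For each state $x$ and set $S$, Hoeffding's inequality and the Borel–Cantelli lemma give
$$\frac1n\sum_i1\{x_i=x,\ \sigma_i=S\}-Q_n(x)\,\mathbb P(\sigma=S)\to0\quad\text{almost surely}.$$
There are finitely many pairs $(x,S)$. If $\sup_g|\mathcal T_\sigma g|$ is finite, it follows that $\mathcal{SS}(Q_n)-\mathcal S(Q_n)\to0$ almost surely. In that case $\mathcal S$ is also continuous on the compact simplex of distributions. The final claims now follow from (a), (b), and (3). ∎

## C Proof of Theorem 3: Each omitted datapoint costs a constant factor

We express the flux as the value at $0$ of a polynomial and bound that polynomial on a small circle. For a polynomial $\Psi$ with coefficients in a complex Banach space,
$$\log\|\Psi(0)\|\le\frac1{2\pi}\int_0^{2\pi}\log\|\Psi(\delta e^{i\theta})\|\,d\theta.\tag{4}$$
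This follows from Jensen's formula after applying a unit linear functional that attains the norm of $\Psi(0)$. Below, $\mathcal H$ is complexified and $\|\cdot\|_p$ is the norm of $L^p(\mu^L;\mathcal H)$. We may assume $V<\infty$.

**Bounding the posterior density.** Let $\Phi_x(y)=\prod_l\varphi_x(y_l)$ and $q_y=dP_y/d\pi_0$. By (A.2), $q_y\ge e^{-\Lambda}q_y(x)$ on the ball of radius $1/L$ about $x$. Integrating over this ball gives
$$q_y(x)\le M\quad\text{for all }x,y.\tag{5}$$
In particular $\mathbb E_yF_y(A)\le MV$, which settles the case $\rho=1$. Assume from now on that $\varepsilon\triangleq1-\rho>0$.

**Separating the modes.** Define $\tau(x)=\mu(\varphi_x)\mu(1/\varphi_x)$ and $\Gamma=e^{2\Delta}$. The function $\tau$ is continuous and at most $\Gamma$. By Cauchy–Schwarz, $\tau\ge1$, with equality exactly when $\varphi_x$ is almost surely constant.

The maximizers of $\ell$ other than $x_*$ form a nonempty compact set. By (A.3), $\tau\ge1+3\kappa$ on this set for some $\kappa>0$. Put
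$$A_0=\{x\in A:\tau(x)\le1+\kappa\},\qquad B=\{x\notin A:\tau(x)\ge1+2\kappa\},\qquad W=(A_0\cup B)^c.$$
The set $A_0\cup B$ contains a neighborhood of every maximizer, and the maximum of $\ell$ is $0$. Hence $\ell\le-\gamma$ on $W$ for some $\gamma>0$.

Let $s=\min(2,\gamma/\Delta^2)$. Since $|\log\varphi_x|\le\Delta$, Hoeffding's lemma gives $\mu(\varphi_x^s)\le e^{-s\gamma/2}$ on $W$. Also $q_y(x)=q_y(x_*)\Phi_x(y)$, so (5) gives $q_y(x)^2\le M^2\min(1,\Phi_x^2)\le M^2\Phi_x^s$. With $\beta=s\gamma/4$, we obtain
$$\big(\mathbb E_yq_y(x)^2\big)^{1/2}\le Me^{-\beta L}\quad\text{for }x\in W.\tag{6}$$

**Subsampling smooths the feature.** Regard
$$h_x=\mathbb E_\sigma\xi_\sigma(x;\cdot),\qquad h_x^\circ=\mathbb E_\sigma\big[1\{\sigma\notin\mathcal E\}\,\xi_\sigma(x;\cdot)\big]$$
as functions of $y$, and set $v(x)^2=\mathbb E_\sigma\|\xi_\sigma(x;\cdot)\|_2^2$. Cauchy–Schwarz gives
$$\pi_0(v)\le V,\qquad\|h_x^\circ\|_2\le v(x),\qquad\|h_x-h_x^\circ\|_2\le\sqrt\eta\,v(x).\tag{7}$$

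Let $\Pi$ be the projection onto constants in $L^2(\mu)$. Let $\Pi_S$ act as $I-\Pi$ on the coordinates in $S$ and as $\Pi$ on the others. These are mutually orthogonal projections that sum to the identity. Since $\Pi_S\xi_\sigma=0$ unless $S\subseteq\sigma$, Cauchy–Schwarz and (2) give
$$\|\Pi_Sh_x^\circ\|_2^2\le\rho^{|S|}\,\mathbb E_\sigma\|\Pi_S\xi_\sigma(x;\cdot)\|_2^2.$$
Set $N=\Pi+\sqrt\rho\,(I-\Pi)$ and $u_x=\sum_S\rho^{-|S|/2}\Pi_Sh_x^\circ$. Then
$$h_x^\circ=N^{\otimes L}u_x,\qquad\|u_x\|_2\le v(x).\tag{8}$$
The following lemma, proved in App. C.1, turns this smoothing into a growth bound.

**Lemma 8 (Perturbing a noise operator).** *Let $G$ be an operator on complex $L^2(\mu)$ with $\|G\|\le\Gamma$ and with $\tau=\langle G1,1\rangle$ real. For every $t\in\mathbb C$,*
$$\|(I+tG)N\|\le\exp\big(\tau\operatorname{Re}t+9\Gamma^2|t|^2/\varepsilon\big).$$

**Perturbing the Stein identity.** Define $G_xu=\varphi_x^{-1}\Pi(\varphi_xu)$. Then $\|G_x\|\le\Gamma$ and $\langle G_x1,1\rangle=\tau(x)$.

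Identity (1) says that $\int\Phi_xh_x\,\pi_0(dx)=0$ in $L^2(\mu^L;\mathcal H)$. Apply $(I+t\Pi)^{\otimes L}$ and divide by $\int\Phi_x\,\pi_0(dx)$. Since $(I+t\Pi)^{\otimes L}(\Phi_xh_x)=\Phi_x(I+tG_x)^{\otimes L}h_x$, we find that, for almost every $y$,
$$\int q_y(x)\big[(I+tG_x)^{\otimes L}h_x\big](y)\,\pi_0(dx)=0.\tag{9}$$

For $E\subseteq\mathcal X$, define a polynomial in $t$ with coefficients in $L^1(\mu^L;\mathcal H)$ by
$$\Psi_E(t)(y)=\int_Eq_y(x)\big[(I+tG_x)^{\otimes L}h_x^\circ\big](y)\,\pi_0(dx).$$
Let $\zeta=e^{-\beta L}+\sqrt\eta$ and $t=\delta e^{i\theta}$. The left side of (9) consists of $\Psi_{A_0}+\Psi_B$, the term $\Psi_W$, and the contribution of $h_x-h_x^\circ$. We bound the last two using (5)–(7), Cauchy–Schwarz, and $\|I+tG_x\|\le e^{\Gamma\delta}$. This gives
$$\|\Psi_{A_0}(t)+\Psi_B(t)\|_1\le MV\zeta e^{\Gamma L\delta}.\tag{10}$$
Operator norms multiply under Hilbert tensor products. So (5), (8), and Lemma 8 give
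$$\|\Psi_E(t)\|_1\le MV\sup_{x\in E}\exp\big(L\delta\tau(x)\cos\theta+9L\Gamma^2\delta^2/\varepsilon\big).\tag{11}$$

**Averaging over the circle.** Suppose first that $\zeta<1$, and choose
$$\delta=\min\Big\{\frac{\kappa\varepsilon}{18\pi\Gamma^2},\ \frac{\log(1/\zeta)}{2\Gamma L}\Big\}.$$
The right side of (10) is then at most $MVe^{-\Gamma L\delta}\le MVe^{-(1+2\kappa)L\delta}$.

When $\cos\theta\ge0$, use (11) with $E=A_0$. When $\cos\theta<0$, use (10) and then (11) with $E=B$. In both cases,
$$\|\Psi_{A_0}(t)\|_1\le2MV\exp\Big(L\delta\big[(1+\kappa)(\cos\theta)_+-(1+2\kappa)(\cos\theta)_-\big]+9L\Gamma^2\delta^2/\varepsilon\Big).$$
The expression in square brackets has mean $-\kappa/\pi$ over the circle. By (4) and the choice of $\delta$,
$$\|\Psi_{A_0}(0)\|_1\le2MVe^{-\kappa L\delta/(2\pi)}.$$

Finally, $F_y(A)=\|\int_Aq_y(x)h_x(y)\,\pi_0(dx)\|$ and $A\setminus A_0\subseteq W$. So (5)–(7) give $\mathbb E_yF_y(A)\le\|\Psi_{A_0}(0)\|_1+MV\zeta$. With $c'=\kappa/(4\pi\Gamma)<1$, we conclude that
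$$\mathbb E_yF_y(A)\le3MV\max\Big\{e^{-\kappa^2\varepsilon L/(36\pi^2\Gamma^2)},\ \zeta^{c'}\Big\}.$$
This also holds when $\zeta\ge1$, because $\mathbb E_yF_y(A)\le MV$. The theorem follows from $\zeta^{c'}\le e^{-c'\beta\varepsilon L}+\eta^{c'/2}$. ∎

### C.1 Proof of Lemma 8: Perturbing a noise operator

Write a unit vector as $\alpha1+u$ with $u\perp1$, and let $r=\|u\|\le1$. Its image under $N$ is $w=\alpha1+\sqrt\rho\,u$, and $\|w\|^2=1-\varepsilon r^2$. Since $|\alpha|^2=1-r^2$,
$$|\langle Gw,w\rangle-\tau|\le\Gamma(r^2+2r+r^2)\le4\Gamma r.$$
Therefore
$$\|(I+tG)w\|^2\le1-\varepsilon r^2+2\tau\operatorname{Re}t+8\Gamma|t|r+\Gamma^2|t|^2\le1+2\tau\operatorname{Re}t+17\Gamma^2|t|^2/\varepsilon,$$
where we used $8\Gamma|t|r-\varepsilon r^2\le16\Gamma^2|t|^2/\varepsilon$. Apply $1+z\le e^z$ and take square roots. ∎

## D Proof of Proposition 4: A matching jump operator

Let $k=L-m$, so that $k\le m$. Given $\sigma$, let $S$ be a uniform subset of $\sigma$ of size $k$, and let $J=\sigma\setminus S$. Define
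$$\alpha_\sigma(x,x')=e^{-k\Delta}\,\mathbb E_S\Big[\frac{f_S(x')}{f_S(x)}\min\Big\{1,\frac{f_J(x')}{f_J(x)}\Big\}\Big],$$
$$\xi_\sigma(x;y_\sigma)=\int\alpha_\sigma(x,x')\big(1_A(x')-1_A(x)\big)\,\pi_0(dx').$$
By (A.2), $0\le\alpha_\sigma\le1$, so $|\xi_\sigma|\le1$.

Let $\alpha=\mathbb E_\sigma\alpha_\sigma$ and $U=[L]\setminus\sigma$. Then $(U,S,J)$ is a uniform partition of $[L]$ with sizes $(k,k,L-2k)$, and
$$f_{[L]}(x)\,\alpha(x,x')=e^{-k\Delta}\,\mathbb E\big[f_U(x)f_S(x')\min\{f_J(x),f_J(x')\}\big].\tag{12}$$
The sets $U$ and $S$ are exchangeable, so (12) is symmetric in $x$ and $x'$. This proves (1).

If $f_J(x)\le f_J(x')$, the quantity inside the expectation is at least $e^{-k\Delta}f_{[L]}(x)$. Otherwise it is at least $e^{-k\Delta}f_{[L]}(x')$. The bound (5) used only (A.1) and (A.2), so
$$q_y(x)\alpha(x,x')\ge e^{-2k\Delta}\min\{q_y(x),q_y(x')\}\ge M^{-1}e^{-2k\Delta}q_y(x)q_y(x').$$
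The integral of the left side over $A\times A^c$ against $\pi_0\otimes\pi_0$ is $F_y(A)$. Integrating the right side proves the claim. ∎

## E Proof of Theorem 5: Insensitivity for every Stein set

Let $\zeta=P_y(W)+\eta$. Since $F_y(A)\le V$, we may assume $\zeta<1$. Choose
$$\delta=\min\Big\{\frac{\kappa}{10R^2},\ \frac{\log(1/\zeta)}{LR}\Big\},\qquad t=\delta e^{i\theta}.$$
Because $\kappa\le R$, we have $R\delta\le1/10$.

**Combining the Stein identities.** Fix $g$. Put $r_Z=\prod_{l\in Z}r_l$ and $h^\circ=\mathbb E_\sigma[1\{\sigma\notin\mathcal E\}\mathcal T_\sigma g]$. For $E\subseteq\mathcal X$, define
$$\Psi_E(t)=\int_E\sum_{Z\subseteq[L]}t^{|Z|}r_Z(x)\,h^\circ(x;y^Z)\,P_y(dx).$$
The measure $P_{y^Z}$ is proportional to $r_ZP_y$, so (1) gives $\int r_Z\,h_g(\cdot\,;y^Z)\,dP_y=0$ for every $Z$. Moreover, $|h^\circ|\le V$ and $|h_g-h^\circ|\le V\eta$. Summing over $Z$ yields
$$|\Psi_A(t)+\Psi_B(t)|\le V\zeta(1+R\delta)^L\le V.\tag{13}$$

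**Summing over unread entries.** For fixed $x$ and $\sigma$, the entries outside $\sigma$ factor out of the sum over $Z$. Hence
$$\Big|\sum_Zt^{|Z|}r_Z(x)(\mathcal T_\sigma g)(x;y^Z_\sigma)\Big|\le V\prod_{l\notin\sigma}|1+tr_l|\prod_{l\in\sigma}(1+\delta r_l).$$
Set $u_l=\delta r_l(x)(1-\cos\theta)\in[0,2R\delta]$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, the right side is at most
$$V\exp\big(L\delta\bar r(x)\cos\theta+LR^2\delta^2/2\big)\prod_{l\in\sigma}e^{u_l}.$$

Expand $\prod_{l\in\sigma}e^{u_l}=\sum_{S\subseteq\sigma}\prod_{l\in S}(e^{u_l}-1)$. Condition (2) and the bound $e^u-1\le u+u^2$ on $[0,1]$ give
$$\mathbb E_\sigma\Big[1\{\sigma\notin\mathcal E\}\prod_{l\in\sigma}e^{u_l}\Big]\le\prod_l\big(1+\rho(e^{u_l}-1)\big)\le\exp\Big(\rho\sum_lu_l+4LR^2\delta^2\Big).$$
With $\omega(\theta)=\rho+(1-\rho)\cos\theta$, we obtain
$$|\Psi_E(t)|\le V\sup_{x\in E}\exp\big(L\delta\,\bar r(x)\,\omega(\theta)+5LR^2\delta^2\big).\tag{14}$$

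**Averaging over the circle.** When $\omega(\theta)<0$, use (14) with $E=A$. When $\omega(\theta)\ge0$, use (13) and then (14) with $E=B$. In both cases,
$$|\Psi_A(t)|\le2V\exp\big(L\delta\,[\,b\,\omega(\theta)_+-a\,\omega(\theta)_-\,]+5LR^2\delta^2\big).$$
By (4),
$$|\Psi_A(0)|\le2Ve^{-L\delta\kappa+5LR^2\delta^2}\le2Ve^{-L\delta\kappa/2}=2V\max\big\{e^{-\kappa^2L/(20R^2)},\ \zeta^{\kappa/(2R)}\big\}.$$
Finally, $|P_y(h_g1_A)-\Psi_A(0)|\le V\eta\le V\zeta^{\kappa/(2R)}$. Taking the supremum over $g$ completes the proof. ∎

## F Proof of Proposition 6: Rate one half suffices

Let $\mathcal G$ be the set of all datasets. For $g\in\mathcal G$, define
$$(\mathcal T_\sigma g)(x;y_\sigma)=\big(1_A(x)-P_g(A)\big)(-1)^{|\{l\in\sigma\,:\,y_l\ne g_l\}|}.$$
The sign has mean $1$ if $g=y$ and mean $0$ otherwise. Thus
$$h_g(x;y)=\big(1_A(x)-P_y(A)\big)1\{g=y\}.$$
This proves (1) and the formula for the flux.

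For fixed $y$, each $\mathcal T_\sigma g$ has the form $1_A(x)\chi_S(\sigma)-p\,\chi_S(\sigma)$, where $\chi_S(\sigma)=(-1)^{|S\cap\sigma|}$ and $p\in[0,1]$. Its mean over $x\sim P_y$ and $\sigma$ is zero. So $\mathcal{SS}(P_n)$ is at most twice the largest deviation of an empirical average from its mean among the $2^{L+1}$ functions $1_A\chi_S$ and $\chi_S$.

These functions take values in $[-1,1]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\,\mathcal{SS}(P_n)\le2\sqrt{2\log(2^{L+2})/n}\le3\sqrt{(L+2)/n}.\qquad∎$$
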